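# On Pruning the Search Space to $O(\log N)^n$ Structures with the MDL Score

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for learning Bayesian networks begin by discarding parent sets that are not needed for the best structure, or for the $k$ best. Under the MDL score, with $n$ variables and $N$ examples, these local tests can leave $n^{\Omega(n\log N)}$ structures. We identify the strongest safe pruning rule that uses only how each variable ranks its own parent sets, and show that it leaves far fewer. For $N\ge 256$, at most $(e\log_2 N)^n$ structures survive when $k=1$, and at most $k^{2.2}(4.5\log_2 N)^n$ in general. For any decomposable score with at most $d$ parents per variable, at most $(e(d+1))^n$ survive when $k=1$. The survivors for $k=1$ are exactly the local optima under replacement of one parent set, and we enumerate them with delay polynomial in the size of the score lists. The bounds for $k=1$ are nearly tight. For fixed $d\ge3$ and large $n$, some scores leave $(e(d-2))^n$ structures. For $(\log_2N)^2\le n\le 2^{\sqrt N}$, some binary datasets leave $((1-o(1))\log_2N)^n$.

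**Keywords:** Bayesian networks, structure learning, pruning, local optima

## 1. Introduction

Score-based structure learning asks for the directed acyclic graph (DAG) that scores best on a dataset. When the data do not single out one DAG, it asks for the $k$ best. In both cases the candidates are so numerous that practical algorithms rule out as many as they can before searching.

Under the MDL score, an optimal DAG needs only $O(\log N)$ parents per variable, given $N$ examples (Suzuki, 1996; Tian, 2000; de Campos & Ji, 2011). Chen, Darwiche and Choi (2018) extended such bounds to the $k$ best DAGs. However, a fixed bound of $d$ parents on $n$ variables still leaves $n^{\Theta(dn)}$ DAGs. Keeping one DAG per variable ordering brings this down to $n!$ (Cooper & Herskovits, 1992; Teyssier & Koller, 2005). To our knowledge, no general pruning rule was known to leave only exponentially many candidates, even for $d=2$.

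In this paper, we determine how far pruning can go when it relies on *rankings*, that is, on comparisons between parent sets of the same variable. Our results are as follows.

1. There is a strongest safe rule of this kind. For $k=1$, it keeps exactly the DAGs that cannot be improved by replacing one parent set.
2. For any decomposable score with at most $d$ parents per variable, there are at most $(e(d+1))^n$ such DAGs. A randomized pass through the score lists returns each of them, and hence an optimal DAG, with probability at least $(e(d+1))^{-n}$.
3. Under the MDL score, with $N\ge256$ and no imposed parent limit, the rule keeps at most $k^{2.2}(4.5\log_2N)^n$ DAGs, for every $k$.
4. If there are $M$ locally optimal DAGs, then the $k$ best DAGs can be found in time $M+k$, up to a factor polynomial in the size of the score lists.
5. For $k=1$, the worst-case base of the exponential is $ed+O(1)$. For the MDL score it lies between $(1-o(1))\log_2N$ and $e\log_2N$, when $(\log_2N)^2\le n\le2^{\sqrt N}$.

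For a sense of scale, take $n=1000$ and $d=6$. There are more than $10^{12000}$ DAGs and more than $10^{2567}$ orderings, but fewer than $10^{1247}$ DAGs survive. Our bound falls below $n!$ once $n\ge e^2(d+1)$. The results are theoretical, and they do not improve on the $2^n$ worst-case running time of dynamic programming, which never lists its candidates.

Section 2 reviews scores and existing pruning rules. Section 3 presents the new rule, bounds the number of survivors and enumerates them. Section 4 gives the lower bounds, and Section 5 concludes. Proofs appear in the Appendix.

## 2. Technical Preliminaries and Related Work

We write $\mathbf X$ for the set of $n$ variables, and $|X|\ge2$ for the number of values of a variable $X$. A variable $X$ together with a parent set $\mathbf U$ is a *family* $X\mathbf U$. The parent set of $X$ in a DAG $G$ is $\mathbf U_X^G$. The *skeleton* of a DAG is its underlying undirected graph. DAGs with different skeletons are not Markov equivalent.

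### 2.1. Scores and Rankings

We minimize a decomposable score
$$\mathsf{score}(G)=\sum_{X}\mathsf{score}(X\mathbf U^G_X).$$
Each variable has a *score list* of permitted parent sets, which includes the empty set. All DAGs below take their parent sets from these lists, and $L$ denotes the total length of the lists. Adding or comparing two scores takes unit time. We assume that $k$ is at most the number of DAGs.

The *ranking* of $X$ is its list sorted by increasing score, with ties broken first in favor of smaller sets and then lexicographically. Let $\mathrm{pos}_X(\mathbf U)$ be the position of $\mathbf U$ in this ranking, and let $\mathrm{pos}_X(G)=\mathrm{pos}_X(\mathbf U_X^G)$.

### 2.2. Pruning Parent Sets with the MDL Score

For a complete dataset with $N$ examples, the MDL score of a family is
$$\mathsf{MDL}(X\mathbf U)=N\cdot\hat H(X\mid\mathbf U)+c\,(|X|-1)\prod_{U\in\mathbf U}|U|,\qquad c=\tfrac12\log_2N,$$
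where $\hat H$ is the empirical entropy in bits. Pruning usually rests on the following *local test*.

**Theorem 1** (Teyssier & Koller, 2005; Chen et al., 2018)**.** *If $k$ listed proper subsets of $\mathbf U$ give $X$ a strictly smaller score than $\mathbf U$ does, then none of the $k$ best DAGs contains $X\mathbf U$.*

The form of the MDL score settles many of these comparisons in advance. The next statement is Theorem 5 of Chen et al. (2018), combined with the proof of their Corollary 1.

**Theorem 2** (Chen et al., 2018)**.** *Let $d_N=\lfloor\log_2(2N/c)\rfloor$. If $|\mathbf U|>d_N$, then $\mathsf{MDL}(X\mathbf U')\le\mathsf{MDL}(X\mathbf U)$ for every proper subset $\mathbf U'$ of $\mathbf U$.*

Chen et al. also give global tests, which trade the penalty of one family against the entropies of others and again produce a parent bound. Other work settles more comparisons using entropies (de Campos et al., 2018), or prunes for all DAGs within a given distance of the optimal score (Liao et al., 2019). All of these methods shorten the score lists. For general scores without a parent bound, Grüttemeier and Komusiewicz (2022) show that an instance cannot be reduced in polynomial time to an equivalent one of size polynomial in $n$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Our rule eliminates whole DAGs, including DAGs whose families are all worth keeping individually.

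### 2.3. Searching the Remaining Structures

Dynamic programming finds an optimal DAG in time and space $2^nn^{O(1)}$ (Silander & Myllymäki, 2006). The $k$ best DAGs can be found by storing $k$ solutions per subproblem (Tian et al., 2010), or by heuristic search (Chen et al., 2015).

Larger problems are usually handled by sampling variable orderings. Closest to our work is the *acyclic selection* heuristic of Scanagatta et al. (2015), where the variables take turns choosing their best parent set that creates no cycle. The $n!$ orders of turns produce exactly the DAGs that we call stable, so we also bound the number of distinct outputs of that heuristic. For search over equivalence classes, Nielsen et al. (2003) showed that there can be exponentially many local optima.

## 3. Pruning Structures with Rankings

Call a pruning rule *ordinal* if it looks only at $k$ and the rankings. It is *safe* if, for every decomposable score with those rankings, the DAGs it keeps include a set of $k$ best DAGs. We first find the strongest safe ordinal rule. We then count its survivors, and finally enumerate them.

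### 3.1. The Strongest Ordinal Test

A DAG $G'$ *dominates* a DAG $G\ne G'$ if $\mathrm{pos}_X(G')\le\mathrm{pos}_X(G)$ for every $X$. Let
$$\mathcal S_k=\{G:\text{ fewer than $k$ DAGs dominate } G\}.$$
In database terminology, this is a $k$-skyband (Papadias et al., 2005).

**Theorem 3.** *The set $\mathcal S_k$ contains a set of $k$ best DAGs. Conversely, for each $G\in\mathcal S_k$, there is a decomposable score with the same rankings under which every set of $k$ best DAGs contains $G$.*

Keeping $\mathcal S_k$ is therefore safe, and every safe ordinal rule keeps at least $\mathcal S_k$. The rule subsumes Theorem 1, since $k$ better subsets of a parent set give $k$ dominating DAGs.

For $k=1$, the survivors have a simpler description. An *improving move* replaces one parent set by an earlier one in its ranking, without creating a cycle. A DAG is *stable* if it has no improving move. Equivalently, each variable has its best parent set among its non-descendants.

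**Theorem 4.** *A DAG belongs to $\mathcal S_1$ if and only if it is stable.*

Consider three variables with the following rankings.

| variable | first | second | third |
|---|---|---|---|
| $A$ | $\{B\}$ | $\{C\}$ | $\emptyset$ |
| $B$ | $\{C\}$ | $\{A\}$ | $\emptyset$ |
| $C$ | $\{A\}$ | $\{B\}$ | $\emptyset$ |

The local test prunes nothing here, and leaves 16 DAGs. Only three are stable: $C\to B\to A$, $\;A\to C\to B$ and $B\to A\to C$.

### 3.2. Counting the Surviving Structures

Suppose we dismantle a stable DAG by repeatedly removing a sink. When $X$ is removed, the remaining variables include all of its parents and none of its descendants. Its parent set is therefore its best choice among the remaining variables, and we do not need to record it.

It may seem that we still have to record the order of removal, which takes about $n\log_2n$ bits. However, the only variables that can become sinks when $X$ is removed are the parents of $X$, *and we have just deduced who they are*. One bit per parent tells us which of them do.

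Algorithm 1 reconstructs a DAG from these bits. To handle DAGs that are not stable, it also reads one *index* per variable, which says how far down its ranking the variable must look. For a stable DAG, all indices are 1. In our example, the bits $100$, $1$, $1$ describe $C\to B\to A$.

---

**Algorithm 1:** `Decode`

**Data:** the rankings; a stream of bits; a stream of positive indices.
**Result:** a DAG, or failure. Sets are scanned in a fixed order.

1. Set $\mathbf R\leftarrow\mathbf X$, and let $Q$ be an empty queue.
2. For each $X\in\mathbf X$, read a bit, and append $X$ to $Q$ if it is 1.
3. While $Q$ is not empty:
   - Remove the first variable $X$ from $Q$. Fail if $X\notin\mathbf R$, and otherwise delete $X$ from $\mathbf R$.
   - Read an index $r$. Let $\mathbf U_X$ be the $r$-th set in the ranking of $X$ among those contained in $\mathbf R$. Fail if there is none.
   - For each $Y\in\mathbf U_X$, read a bit, and append $Y$ to $Q$ if it is 1.
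4. If $\mathbf R$ is empty, return the DAG with parent sets $\mathbf U_X$. Otherwise fail.

---

The order of removal is that of Kahn's (1962) topological sort. The general idea of omitting forced choices from a code, and then guessing the code at random, is due to Paturi et al. (1999), who applied it to satisfiability.

The following is our main result. Here $\zeta(s)=\sum_{r\ge1}r^{-s}$.

**Theorem 5.** *Fix any rankings, and let $0<p<1$ and $s>1$.*

1. *At most $\binom{n+m}{n}$ stable DAGs have $m$ or fewer edges.*
2. *Run Algorithm 1 with all indices equal to 1, and with independent bits that equal 1 with probability $p$. Each stable DAG with $m$ edges is returned with probability at least $p^n(1-p)^m$.*
3. *Suppose that the indices are also drawn independently, with value $r$ having probability $r^{-s}/\zeta(s)$. Then for every $k$, each DAG in $\mathcal S_k$ with $m$ edges is returned with probability at least $p^n(1-p)^m\,k^{-s}\zeta(s)^{-n}$.*

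The probabilities of distinct outputs sum to at most one, so these lower bounds limit the number of survivors.

**Corollary 1.** *Suppose every listed parent set has at most $d\ge1$ members. Then, for every $k\ge1$ and $s>1$,*
$$|\mathcal S_1|\le\big(e(d+1)\big)^n\qquad\text{and}\qquad|\mathcal S_k|\le k^s\big(\zeta(s)\,e(d+1)\big)^n.$$
*With $p=1/(d+1)$, the corresponding version of Algorithm 1 returns each survivor with probability at least the reciprocal of the bound.*

These bounds do not depend on the lengths of the score lists. If $k=2^{o(n)}$, letting $s$ grow slowly with $n$ gives $|\mathcal S_k|\le(e(d+1))^n2^{o(n)}$.

Sampling orderings uniformly has no comparable guarantee. Suppose $X_i$ ranks $\{X_{i+1}\}$, then $\{X_{i-1}\}$, then $\emptyset$, omitting sets that do not exist. The chain $X_1\to\cdots\to X_n$ is stable, so by Theorems 3 and 4 it is the unique optimum of some score. It has a single topological ordering, and acyclic selection produces it only if $X_{i+1}$ chooses before $X_i$ for every $i$. One pass from a random ordering thus finds it with probability $1/n!$. Algorithm 1, with $p=1/2$, finds it with probability above $4^{-n}$.

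Under the MDL score, Theorem 2 bounds the total number of edges in a survivor, even when $k$ is very large.

**Corollary 2.** *Consider the MDL score of a complete dataset with $N\ge256$ examples, with all parent sets permitted. Then, for every $k\ge1$,*
$$|\mathcal S_1|\le(e\log_2N)^n\qquad\text{and}\qquad|\mathcal S_k|\le k^{2.2}\,(4.5\log_2N)^n.$$

Theorem 5 also has a consequence that does not mention scores. A DAG is a *minimal I-map* of a distribution if the distribution factorizes according to it, but not according to any DAG obtained from it by deleting edges.

**Corollary 3.** *A strictly positive distribution on $n$ finite-valued variables has at most $\binom{n+m}{n}$ minimal I-maps with $m$ or fewer edges. In particular, at most $(e(d+1))^n$ of its minimal I-maps have at most $d$ parents per variable.*

Thus a positive distribution identifies a minimal causal DAG with at most $d$ parents per variable up to $\log_2(e(d+1))$ bits per variable, without any faithfulness assumption. Positivity cannot be dropped: for $n$ copies of one fair coin, all $n^{n-1}$ rooted trees are minimal I-maps.

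### 3.3. Enumerating the Surviving Structures

A particular dataset may have far fewer stable DAGs than the worst case. We now list them in time proportional to their actual number.

To *jump* from a DAG with a listed family $X\mathbf U$, we do the following:

1. give every variable in $\mathbf U$ the empty parent set;
2. give $X$ the parent set $\mathbf U$;
3. make improving moves, by any fixed polynomial-time rule, until the DAG is stable.

The second step creates no cycle, because the new edges leave variables that have no parents. This exchange adapts the one that Lucchesi and Osborn (1978) used to list the minimal keys of a relation. Schwikowski and Speckenmeyer (2002) used a similar traversal for minimal feedback sets.

---

**Algorithm 2:** `EnumerateBest`

**Data:** the score lists; a count $k$.
**Result:** all stable DAGs, followed by a set of $k$ best DAGs.

1. Starting from the empty DAG, make improving moves until a stable DAG $G_0$ is reached.
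2. Run breadth-first search from $G_0$, where the successors of a DAG are the results of its $L$ jumps. Report each DAG when it is expanded.
3. Put the reported DAGs in a priority queue, ordered by score and then by $\sum_X\mathrm{pos}_X(G)$.
4. Repeat $k$ times: extract and output the first DAG, and insert every DAG not seen before that differs from it in one parent set.

---

**Theorem 6.** *Consider any decomposable score given by score lists, and let $M=|\mathcal S_1|$. Steps 1–2 of Algorithm 2 report every stable DAG once, with delay polynomial in $n$ and $L$. Step 4 outputs a set of $k$ best DAGs in order of score, also with polynomial delay. The total time and space are $(M+k)\cdot\mathrm{poly}(n,L)$.*

No parent bound is needed here. In particular, exact learning from score lists takes polynomial time on every class of instances with polynomially many local optima.

## 4. Tightness of the Bounds

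By Theorem 3, a lower bound on $|\mathcal S_1|$ applies to every safe ordinal rule. The DAGs in our lower bounds have distinct skeletons, so their number is not an effect of Markov equivalence.

We first show that the constant $e$ in Corollary 1 is correct.

**Theorem 7.** *Fix $d\ge3$. For all sufficiently large $n$, there is a decomposable score on $n$ variables, with at most $d$ parents per variable, that has at least $(e(d-2))^n$ stable DAGs with pairwise distinct skeletons.*

The score in Theorem 7 is artificial. For the MDL score, we use samples from a naive Bayes model with a hidden class variable.

**Theorem 8.** *Let $N\to\infty$ with $(\log_2N)^2\le n\le2^{\sqrt N}$. There are binary datasets with $n$ variables and $N$ examples, and integers $d=(1-o(1))\log_2N$, for which the MDL score has the following properties.*

1. *The local test of Theorem 1 keeps every DAG with at most $d$ parents per variable. There are $n^{\Omega(n\log N)}$ such DAGs.*
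2. *There are at least $((1-o(1))\log_2N)^n$ stable DAGs with pairwise distinct skeletons.*

On these datasets, our rule reduces the $n^{\Omega(n\log N)}$ DAGs left by the local test to $\Theta(\log N)^n$, and no safe ordinal rule leaves fewer.

## 5. Conclusion

We showed that the rankings of parent sets confine an optimal Bayesian network to $O(d)^n$ candidates when each variable has at most $d$ parents, and to $O(\log N)^n$ candidates under the MDL score. These bounds are tight up to constants in the base, in the ranges of Section 4, and they extend to the $k$ best networks with a polynomial dependence on $k$. The candidates for $k=1$ are the local optima, which can be listed with polynomial delay.

Our lower bounds concern ordinal rules only. It remains open whether an efficient rule that uses numerical scores can always leave $C^n$ candidates, with $C$ independent of $d$. The factor $e$ between our two bounds for the MDL score is also open.

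## Appendix A. Proofs

The *key* of a DAG $G$ is the pair $(\mathsf{score}(G),\sum_X\mathrm{pos}_X(G))$, compared lexicographically. A DAG that dominates $G$ has a strictly smaller key.

**Proof of Theorem 3.** Sort the DAGs by key. The first $k$ form a set of $k$ best DAGs. Each has fewer than $k$ predecessors, and hence fewer than $k$ dominators.

Conversely, let $G\in\mathcal S_k$. Give the family $X\mathbf U$ the score $\mathrm{pos}_X(\mathbf U)$ if $\mathrm{pos}_X(\mathbf U)\le\mathrm{pos}_X(G)$, and the score $\mathrm{pos}_X(\mathbf U)+L$ otherwise. The rankings are unchanged, and $G$ scores at most $L$. Every other DAG that does not dominate $G$ scores more than $L$. So fewer than $k$ other DAGs score at least as well as $G$. □

**Proof of Theorem 4.** An improving move produces a dominator, so every DAG in $\mathcal S_1$ is stable.

Now suppose that $G'$ dominates $G$. Fix a topological ordering of $G$, and let $X$ be the last variable whose parent sets in $G$ and $G'$ differ. All descendants of $X$ in $G$ have the same parents in $G'$, so they are also descendants of $X$ in $G'$. Since $G'$ is acyclic, $\mathbf U_X^{G'}$ contains none of them. Giving $X$ the parents $\mathbf U_X^{G'}$ is therefore an improving move in $G$. □

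**Lemma 1.** *Let $G$ be a DAG with $m$ edges. There are $n+m$ bits, exactly $n$ of them equal to 1, and indices $r_X$, one per variable, on which Algorithm 1 returns $G$. If $G\in\mathcal S_k$, then $\prod_Xr_X\le k$.*

**Proof.** We supply the input as the algorithm asks for it, and maintain the following invariant:

- $\mathbf R$ contains the parents in $G$ of all its members;
- $Q$ holds exactly the sinks of the induced subgraph $G[\mathbf R]$, once each.

The first $n$ bits mark the sinks of $G$, which establishes the invariant. Suppose $X$ is taken from $Q$ and deleted from $\mathbf R$. Since $X$ was a sink, the first condition still holds. Moreover $\mathbf U_X^G\subseteq\mathbf R$, so some index $r_X$ selects this set. For $Y\in\mathbf U_X^G$, we supply the bit 1 exactly when $Y$ has no child left in $\mathbf R$. These variables are precisely the new sinks. None of them was already in $Q$, because $X$ was its child. So the second condition holds as well.

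A nonempty DAG has a sink, so the loop continues until $\mathbf R$ is empty, and the algorithm returns $G$. It reads one bit per variable and one per edge. Each variable enters $Q$ once, so exactly $n$ bits equal 1.

Finally, let $\mathbf R_X$ be the set $\mathbf R$ just after $X$ is deleted. Give each $X$ any of the first $r_X$ sets in its ranking that lie in $\mathbf R_X$. Every such choice is acyclic, because parents are deleted after their children. We obtain $\prod_Xr_X$ distinct DAGs, one of which is $G$, and the others dominate $G$. Hence $\prod_Xr_X\le k$ when $G\in\mathcal S_k$. □

**Proof of Theorem 5.** By Theorem 4 and Lemma 1, all indices of a stable DAG equal 1, so its bits determine it. If it has at most $m$ edges, pad its bits with zeros to length $n+m$. The algorithm never reads the padding, so distinct DAGs receive distinct strings. Each string has $n$ ones, which proves the first claim.

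The bits of a DAG with exactly $m$ edges consist of $n$ ones and $m$ zeros. They are drawn with probability $p^n(1-p)^m$, which proves the second claim. The indices of a DAG in $\mathcal S_k$ are drawn with probability
$$\zeta(s)^{-n}\prod_Xr_X^{-s}\ \ge\ \zeta(s)^{-n}k^{-s},$$
which proves the third. □

**Proof of Corollary 1.** Let $p=1/(d+1)$. We have $m\le dn$ and $(1-p)^d=(1+1/d)^{-d}\ge1/e$. Hence $p^n(1-p)^m\ge(e(d+1))^{-n}$. Apply Theorem 5 and sum the probabilities over the survivors. □

**Proof of Corollary 2.** Let $d=d_N=\lfloor\log_2(4N/\log_2N)\rfloor$. For $N\ge256$, we have $d\ge7$ and $d+1\le\log_2N$.

Let $G\in\mathcal S_k$ have $m$ edges, and take its indices from Lemma 1. If $X$ has $j>d$ parents, then by Theorem 2 and our tie-breaking rule, all $2^j-1$ proper subsets of its parent set are ranked earlier. These subsets lie in $\mathbf R_X$, so $r_X\ge2^j$. Since $\prod_Xr_X\le k$, such variables have at most $\log_2k$ incoming edges in total. Thus $m\le dn+\log_2k$. With $p=1/(d+1)$,
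$$p^n(1-p)^m\ \ge\ (e(d+1))^{-n}\,k^{-\log_2(1+1/d)}\ \ge\ (e\log_2N)^{-n}\,k^{-0.2},$$
because $\log_2(8/7)<0.2$. The bound on $|\mathcal S_1|$ follows from part 2 of Theorem 5. The bound on $|\mathcal S_k|$ follows from part 3 with $s=2$, since $e\,\zeta(2)<4.5$. □

**Proof of Corollary 3.** Permit all parent sets, and score $X\mathbf U$ by the conditional entropy $H(X\mid\mathbf U)$ of the distribution. We show that every minimal I-map $G$ is stable.

Fix $X$, and let $\mathbf R$ be the set of its non-descendants, excluding $X$. Some topological ordering of $G$ has $\mathbf R$ as the set of predecessors of $X$. Call $\mathbf U\subseteq\mathbf R$ a *blanket* if $X$ is independent of $\mathbf R\setminus\mathbf U$ given $\mathbf U$. The blankets are exactly the subsets of $\mathbf R$ that minimize $H(X\mid\mathbf U)$.

The set $\mathbf U_X^G$ is a blanket. No proper subset of it is one, since the chain rule along the ordering would then give a factorization with edges deleted. For a positive distribution, the intersection of two blankets is a blanket (Pearl, 1988). Every blanket therefore contains $\mathbf U_X^G$, which makes this set the first subset of $\mathbf R$ in the ranking of $X$.

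Hence $G$ is stable. Now apply part 1 of Theorem 5, and use $\binom{(d+1)n}{n}\le(e(d+1))^n$. □

**Lemma 2.** *Every stable DAG $G^\star$ can be reached from every stable DAG $G$ by at most $n$ jumps.*

**Proof.** Let $Y_1,\dots,Y_n$ be a topological ordering of $G^\star$. Let $i(G)$ be the largest $i$ with $\mathrm{pos}_{Y_i}(G)>\mathrm{pos}_{Y_i}(G^\star)$, or 0 if there is none. If $i(G)=0$, then $G$ equals or dominates $G^\star$, so $G=G^\star$ by Theorem 4.

Otherwise, let $i=i(G)$ and jump with the family that $Y_i$ has in $G^\star$. The first step of the jump changes only variables before $Y_i$. The second gives $Y_i$ its parent set in $G^\star$. The third increases no position. The resulting stable DAG $G'$ thus has $i(G')<i(G)$. □

**Proof of Theorem 6.** Each improving move decreases $\sum_X\mathrm{pos}_X(G)$, which is at most $L$. Step 1 and each jump therefore take polynomial time. We store the DAGs seen so far in a balanced search tree. There are at most $L^n$ DAGs, so each operation on this tree or on the priority queue takes polynomial time.

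Step 2 visits only stable DAGs, and by Lemma 2 it visits all of them. It makes $L$ jumps between consecutive reports.

Now consider an iteration of Step 4, and let $G$ have the smallest key among the DAGs not yet output. If $G$ is stable, it was inserted in Step 3. Otherwise, an improving move leads from $G$ to a DAG with a smaller key. That DAG has already been output, so $G$ has been inserted. In both cases $G$ is in the queue, so the extracted DAG has the smallest remaining key. Each iteration inserts at most $L$ DAGs, which gives the bounds on delay, time and space. □

**Proof of Theorem 7.** Let $b=d-1\ge2$. A *tree* is a set of $\ell$ words over $\{1,\dots,b\}$ that is closed under taking prefixes. The number of trees is the Fuss–Catalan number $T=\frac1{(b-1)\ell+1}\binom{b\ell}{\ell}$. As $\ell\to\infty$,
$$T^{1/\ell}\to\frac{b^b}{(b-1)^{b-1}}=(b-1)\Big(1+\frac1{b-1}\Big)^b>e(d-2).$$
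Fix $\ell$ such that $T^{1/\ell}>e(d-2)$. For an integer $q\ge1$, let $h=qT$. A *schedule* is a sequence $t_1,\dots,t_h$ in which each tree occurs $q$ times. There are $h!/(q!)^T\ge T^h/(h+1)^T$ schedules. We construct one score that has a stable DAG for every schedule.

*The score.* For each nonempty word $w$, create a *row* of variables $X_{w,1},X_{w,2},\dots$, whose length is $q$ times the number of trees containing $w$. For the empty word $\varepsilon$, create a row of $h+1$ variables, and write $Z_j=X_{\varepsilon,j}$. There are $\ell h+1$ variables in total.

A variable in row $w$ may take at most one parent, other than itself, from each of the $d$ rows $\varepsilon,w1,\dots,wb$. Call these rows *eligible* for it. A parent $X_{v,j}$ contributes $-1/j$ to the local score. The best parent set within any available set thus takes the first available variable from each eligible row that has one.

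*The DAG of a schedule.* Give $X_{w,j}$ the *time* $i$ if $t_i$ is the $j$-th tree of the schedule that contains $w$, and give $Z_{h+1}$ the time $h+1$. In particular, $Z_i$ has time $i$. Sort the variables by time, then by word length, and then arbitrarily. Give each variable its best parent set among the variables after it. The result is a DAG with two properties:

- Each variable of time $i\le h$ has $Z_{i+1}$ as a parent.
- If $wa\in t_i$ for a letter $a$, then the variable of time $i$ in row $wa$ is a parent of the variable of time $i$ in row $w$.

By the second property, every variable of time $i$ is $Z_i$ or an ancestor of $Z_i$. By the first property and induction, $Z_i$ is an ancestor of every variable of smaller time.

Let $X$ have time $i$. A variable that lies in a row eligible for $X$, and comes before $X$, is either $Z_i$ or has smaller time. In both cases it is a descendant of $X$. So $X$ already has its best parent set among its non-descendants, and the DAG is stable.

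*Counting.* A variable of time $i$ outside row $\varepsilon$ is adjacent to $Z_{i+1}$, and to no $Z_j$ with $j>i+1$. The skeleton therefore determines all times, and hence the schedule.

Given $n$, take the largest $q$ with $\ell qT+1\le n$, and add isolated variables to reach $n$. Since $\ell$ and $T$ are constants, there are at least $T^{n/\ell}/n^{O(1)}$ schedules. This exceeds $(e(d-2))^n$ for large $n$. □

For the last theorem, we use the following concentration bound. From here on, entropies and divergences are in natural units.

**Theorem 9** (Agrawal, 2020)**.** *Let $\hat P$ be the empirical distribution of $N$ independent samples from a distribution $P$ on $K$ points. For $0\le\theta<1$,*
$$\mathbb E\exp\big(\theta N\,\mathrm{KL}(\hat P\,\|\,P)\big)\le(1-\theta)^{-(K-1)}.$$

**Lemma 3.** *Let $\lambda=\log_2N$ and $d=\lfloor\lambda-14\log_2\lambda\rfloor$. For all sufficiently large $N$ and all $n\le2^{\sqrt N}$, some binary dataset with $n$ variables and $N$ examples has the following properties under the MDL score. Adding a parent to a set of fewer than $d$ parents strictly improves the local score. Every set of more than $d$ parents is ranked after one of its proper subsets.*

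**Proof.** In natural units, the penalty per parameter is $c'=\frac12\ln N$. Let
$$g=\tfrac34c'2^d=\Theta(N\lambda^{-13}),\qquad a=\sqrt{2g/N}=\Theta(\lambda^{-13/2}),\qquad\eta=N^{-1/5}.$$
Define a distribution $P$ on $\{-1,1\}^n$ as follows. Draw a hidden uniform sign $\sigma$, and then draw the coordinates $z_1,\dots,z_n$ independently, each with mean $\sigma\sqrt a$. Write $z_T=\prod_{i\in T}z_i$. For even $|T|$, we have $\mathbb Ez_T=a^{|T|/2}$. The marginal on a set $S$ is $P_S=2^{-|S|}f_S$, where
$$f_S=\sum_{T\subseteq S,\ |T|\text{ even}}a^{|T|/2}z_T.$$

*Choosing the dataset.* Draw $N$ independent examples from $P$, and let $\hat{\mathbb E}$ denote the empirical mean. With probability $1-o(1)$, both of the following hold:
$$|\hat{\mathbb E}z_T-\mathbb Ez_T|\le\eta\qquad\text{for all }T\text{ with }|T|\in\{2,4\},\tag{A.1}$$
$$N\,\mathrm{KL}(\hat P_S\|P_S)\le2^{|S|+1}+N^{2/3}\qquad\text{for all }S\text{ with }|S|\le\lambda.\tag{A.2}$$
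For (A.1), Hoeffding's inequality bounds each failure probability by $2\exp(-N^{3/5}/2)$, and there are at most $2^{4\sqrt N}$ sets. For (A.2), Theorem 9 with $\theta=1/2$ and Markov's inequality bound each failure probability by $\exp(-N^{2/3}/2)$, and there are at most $(n+1)^\lambda=2^{O(\lambda\sqrt N)}$ sets. Fix a dataset that satisfies both.

*Estimating the entropies.* Let $|S|=t\le\lambda$, and let $e_j$ be the sum of $z_T$ over the $j$-element subsets $T$ of $S$. All error terms below are uniform in $S$. Since $|e_j|\le\lambda^j$ and $a\lambda^2\to0$,
$$\ln f_S=ae_2+a^2e_4-\tfrac12a^2e_2^2+O(a^3\lambda^6).$$
The square $e_2^2$ equals $\binom t2$ plus at most $\lambda^4$ monomials of degree 2 or 4. Hence (A.1) gives
$$\hat{\mathbb E}e_2=\tbinom t2a+O(\lambda^2\eta),\qquad\hat{\mathbb E}e_4=O\big(\lambda^4(a^2+\eta)\big),\qquad\hat{\mathbb E}e_2^2=\tbinom t2+O\big(\lambda^4(a+\eta)\big).$$
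As $a\lambda^6\to0$ and $\lambda^4\eta=o(a)$, we obtain $\hat{\mathbb E}\ln f_S=\frac12\binom t2a^2+o(a^2)$. The empirical entropy satisfies
$$\hat H(S)=t\ln2-\hat{\mathbb E}\ln f_S-\mathrm{KL}(\hat P_S\|P_S).$$
Using (A.2), $Na^2/2=g$ and $N^{2/3}=o(g)$, we conclude that
$$N\hat H(S)=Nt\ln2-\tbinom t2g+o(g)+O(2^t).\tag{A.3}$$

*Adding a parent.* Let $|\mathbf U|=j<d_N$, so that $j+2\le\lambda$. Adding a parent $Y$ to the family $X\mathbf U$ raises the penalty by $c'2^j$. By (A.3), it lowers the entropy term by
$$N\big(\hat H(\mathbf UX)+\hat H(\mathbf UY)-\hat H(\mathbf U)-\hat H(\mathbf UXY)\big)=(1+o(1))g+O(2^j),$$
because $\binom{j+2}2+\binom j2-2\binom{j+1}2=1$. Since $c'\to\infty$, the score changes by
$$(1+o(1))\,c'2^j-(1+o(1))\,g.$$
If $j\le d-1$, then $c'2^j\le\frac23g$, and the change is negative. If $j\ge d$, then $c'2^j\ge\frac43g$, and the change is positive. Sets with more than $d_N$ members are covered by Theorem 2. □

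**Proof of Theorem 8.** Take the dataset and the integer $d$ from Lemma 3. Note that $d\le\lambda\le\sqrt n$.

A set of at most $d$ parents scores strictly better than all of its proper subsets, so the local test keeps it. The number of DAGs that use such sets and respect one fixed ordering is at least
$$\prod_{i=d}^{n-1}\binom id\ \ge\ \prod_{i=d}^{n-1}(i/d)^d=(n/d)^{(1-o(1))dn}=n^{\Omega(n\log N)}.$$
This proves the first claim.

By Lemma 3, the best parent set within any available set $\mathbf R$ has exactly $\min(d,|\mathbf R|)$ members. Build a sequence $Y_1,\dots,Y_n$ as follows. Choose $Y_1$ freely. Give $Y_i$ its best parent set within $\mathbf X\setminus\{Y_1,\dots,Y_i\}$, and if $i<n$, choose $Y_{i+1}$ among these parents. The resulting DAG contains the path $Y_n\to\cdots\to Y_1$. The non-descendants of $Y_i$ are therefore exactly the variables it chose from, and the DAG is stable.

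There are $nd^{\,n-d-1}\ge d^{\,n-d}$ possible prefixes $Y_1,\dots,Y_{n-d}$. Complete each of them in one way, and let $\mathbf W$ be the set of the last $d$ variables.

The skeleton and $\mathbf W$ together determine the prefix. To see this, let $i\le n-d$ and delete $Y_1,\dots,Y_{i-1}$ from the skeleton. Then $Y_i$ has exactly $d$ neighbors. Each $Y_j$ with $i<j\le n-d$ has at least $d+1$, namely its $d$ parents and its child $Y_{j-1}$. So $Y_i$ is the only remaining variable outside $\mathbf W$ with degree $d$.

There are at most $n^d$ choices of $\mathbf W$, so the number of distinct skeletons is at least
$$\frac{d^{\,n-d}}{n^d}=\Big(d\,(dn)^{-d/n}\Big)^n=\big((1-o(1))\log_2N\big)^n,$$
where the last step uses $d\le\sqrt n$. □
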